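# LIMITS OF UNBIASED PHYSICS LOSSES UNDER HIDDEN DARCY COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Compatibility training charges a prediction its smallest residual over a family of plausible equations. In operator learning, however, the input need not determine which equation generated the label, and squared-error training then targets a mean of solutions. We ask whether any physics loss can be unbiased for all such means and still improve prediction. We study Darcy flow with unit source in dimension $d\in\{2,3\}$ and any bounded, uniformly positive nominal permeability. The finitely many Lipschitz correction modes must satisfy a *pinching* condition, which holds on the square once the four lowest nonconstant Fourier modes are included. We prove that the solutions span a dense subspace of $L^2$, however small the uncertainty radius $\rho$. Consequently, given $n$ labels at one input, no physics loss with worst-case bias $o(n^{-1/2})$ asymptotically improves on data-only training, even by a constant factor. This holds for finite-variance noise and every hidden law whose support has interior. We also prove a worst-case error floor $\rho^{Ck^{1/d}}$ for $k$ linear measurements of the mean, and a minimax risk of at least $c\sigma^2(\log\sigma/\log\rho)^d$ in small white noise. Both bounds are attained, up to the constants $c$ and $C$, on the ball with constant nominal permeability and polynomial modes.

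## 1 INTRODUCTION

A physics-informed predictor minimizes a data loss plus a penalty built from a governing equation (Raissi et al., 2019). When the equation is uncertain, Anonymous (2026), which we call the source paper, proposes the compatibility loss

$$\mathcal C_{\mathcal U}(u):=\min_{\mu\in\mathcal U}\|R_\mu(u)\|^2,\qquad \mathcal U\subset\mathbb R^p .$$

Its theory establishes two properties. The loss vanishes at the true solution whenever the family contains the true equation. At a regular profile, it also has Hessian $2\|QAh\|^2$, where $A$ is the linearized equation and $Q$ removes the $p$ nuisance directions. For a well-posed equation, unbiasedness therefore costs only $p$ directions of physics information.

Both properties concern a single true parameter. In the source paper's field-valued Darcy experiments, each sample has its own permeability correction, and the network sees only the nominal field. Whenever that field fails to determine the correction, the best prediction in squared error is a conditional mean of solutions. Such a mean generally solves no equation in the family.

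The conflict between a residual and a mean is known in physics-informed diffusion models as the Jensen gap (Bastek et al., 2025; Zhang et al., 2026). It shows that particular penalties are biased. It leaves open whether a better penalty could remove the bias by giving up a few more directions, as profiling did for parameter mismatch. We show that, for standard Darcy families, an unbiased loss must give up a dense set of directions.

The proof extrapolates far outside the uncertainty set. A few smooth modes can be combined into a permeability that vanishes at one chosen point. That medium is inadmissible, but its local response can be reproduced by linear combinations of admissible solutions, and these combinations concentrate at the chosen point.

Recent minimax bounds for imperfect physics concern targets that may violate one equation in infinitely many directions (Doumèche, 2026; Gogolashvili, 2026). Here every noiseless label exactly solves a member of a known finite-dimensional family. App. B discusses these connections and credits the tools we use.

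**Contributions.** First, for symmetric problems with small radius, we show that compatibility training returns exactly the biased nominal predictor at every physics weight (Sec. 2). Second, we prove that the solutions of every pinching family are complete in $L^2$, with no smoothness or genericity assumption on the nominal field (Sec. 3.1). Third, we deduce that twice differentiable unbiased losses lose their curvature on a dense subspace. For hidden laws whose support has interior, arbitrary unbiased losses give no asymptotic gain under finite-variance noise (Sec. 3.2). Fourth, we give lower bounds for pinching families under sparse observations and white noise, with a matching example (Sec. 4).

## 2 HIDDEN-PARAMETER BIAS

Let $\Omega\subset\mathbb R^d$ be a bounded domain with $d\in\{2,3\}$. Fix a measurable nominal permeability $a$ with $0<a_-\le a\le a_+$. Let $\phi=(\phi_1,\dots,\phi_p)$ be Lipschitz correction modes, scaled so that $|\phi(x)|\le1$. For $0<\rho\le1/2$, put $\mathcal U:=\{\mu\in\mathbb R^p:|\mu|\le\rho\}$ and

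$$L_\mu u:=-\nabla\cdot\big(a(1+\mu\cdot\phi)\nabla u\big),\qquad R_\mu(u):=L_\mu u-1. \tag{1}$$

This is the continuum form of the source paper's linear multiplier family. Let $u_\mu\in H_0^1(\Omega)$ solve $R_\mu(u_\mu)=0$. Unmarked norms are in $L^2(\Omega)$, and $\|R_\mu(u)\|:=\infty$ unless $u\in H_0^1$ and $L_\mu u\in L^2$. Constants $c,C>0$ depend only on $\Omega$, $a$ and $\phi$. In particular, they do not depend on $\rho$.

Given the input $a$, the parameter has an unknown law $\eta$ on $\mathcal U$. The regression target and the set of possible targets are

$$\bar u_\eta:=\int u_\mu\,d\eta(\mu),\qquad \mathcal K:=\{\bar u_\eta:\eta\text{ a probability law on }\mathcal U\}.$$

The source paper's theory treats point masses $\eta$, and nothing below contradicts it.

A *physics loss* is any function $P:L^2\to(-\infty,\infty]$ that is not identically infinite. The physics weight is included in $P$, and no regularity is assumed. Squared-error training depends on the labels only through their mean $y$, and its set of outputs is

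$$\operatorname{prox}_P(y):=\arg\min_u\Big\{\tfrac12\|u-y\|^2+P(u)\Big\}.$$

We call $P$ *unbiased* if $v\in\operatorname{prox}_P(v)$ for every $v\in\mathcal K$. More generally, with the distance to the empty set taken as infinite,

$$\operatorname{bias}(P):=\sup_{v\in\mathcal K}\operatorname{dist}\big(v,\operatorname{prox}_P(v)\big).$$

Profiling can fail to remove any of the nominal bias, even though the family contains every data-generating equation.

**Theorem 1 (Compatibility training can equal nominal training).** *Suppose $\Omega=-\Omega$, $a$ is even, and the modes are odd and linearly independent. There is $\rho_0>0$ such that the following holds for all $\rho\le\rho_0$, all $\lambda>0$, and every law $\eta$ invariant under $\mu\mapsto-\mu$. The objectives*

$$\tfrac12\|u-\bar u_\eta\|^2+\lambda\mathcal C_{\mathcal U}(u)\qquad\text{and}\qquad\tfrac12\|u-\bar u_\eta\|^2+\lambda\|R_0(u)\|^2$$

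*have the same unique minimizer $\hat u_\lambda$, and*

$$c\,\frac{\lambda}{1+\lambda}\int|\mu|^2d\eta\;\le\;\|\hat u_\lambda-\bar u_\eta\|\;\le\;C\int|\mu|^2d\eta .$$

One instance is the unit disc with permeability $1+\rho x_1$ or $1-\rho x_1$, each with probability one half. We next ask whether a different loss can do better.

## 3 UNBIASED LOSSES AND RETAINED PHYSICS CONSTRAINTS

This section identifies a condition on the modes under which the targets vary in a dense set of directions, and derives the consequences for training.

### 3.1 Pinching Families

**Definition 1.** The modes are *pinching* if, for every compact $E\subset\Omega$, there is $\kappa\ge1$ such that each $z\in E$ admits $\beta\in\mathbb R^p$ with $|\beta|\le\kappa$ and

$$\kappa^{-1}|x-z|^2\le1+\beta\cdot\phi(x)\le\kappa|x-z|^2\qquad(x\in\Omega).$$

The vector $\beta$ lies outside $\mathcal U$. The condition involves neither $a$ nor $\rho$, and it survives rescaling the modes or adding new ones. Table 1 gives three examples.

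Table 1: Pinching families. Each function in the last column is a positive multiple of some $1+\beta\cdot\phi$.

| Domain | Modes, $1\le i\le d$ | Function vanishing at $z$ |
|---|---|---|
| $(0,1)^d$ | $\cos2\pi x_i,\ \sin2\pi x_i$ | $\sum_i\big(1-\cos2\pi(x_i-z_i)\big)$ |
| $(0,1)^d$ | $\cos\pi x_i,\ \cos2\pi x_i$ | $\sum_i(\cos\pi x_i-\cos\pi z_i)^2$ |
| any | $x_i,\ \lvert x\rvert^2-1$ | $\lvert x-z\rvert^2$ |

**Theorem 2 (Completeness of a finite-parameter family).** *Suppose the modes are pinching. For every $\rho\in(0,1/2]$:*

1. *The space $\mathcal D:=\operatorname{span}\{u_\mu-u_0:\mu\in\mathcal U\}$ is dense in $L^2(\Omega)$.*
2. *For every $N\ge1$, the set $\mathcal K$ contains a closed ball of radius $\rho^{CN^{1/d}}$ in some $N$-dimensional affine subspace of $L^2$.*

The source and boundary condition stay fixed throughout. In the plane, three uncertain coefficients are enough to generate a dense set of pressure perturbations.

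### 3.2 Curvature Collapse and Prediction Error

Let $\mathcal H:=\{u\in H_0^1:L_0u\in L^2\}$, with norm $\|L_0u\|$. This is the space on which the residuals in Eq. 1 are finite.

**Corollary 1 (Collapse of retained curvature).** *Suppose the modes are pinching.*

1. *If $P$ is unbiased and its restriction to $\mathcal H$ is twice Fréchet differentiable at $v\in\mathcal K$, then $D^2P(v)[h,\cdot]=0$ for every $h$ in the $L^2$-dense space $\mathcal D$.*
2. *The loss $\lambda\mathcal C_{\mathcal U}$ is unbiased for no $\lambda>0$. The same holds if the loss uses any larger compact, uniformly elliptic family of the form in Eq. 1 with finitely many Lipschitz modes.*

The $p$-dimensional kernel of the source paper's Hessian thus becomes dense. A nonsmooth loss, such as a hard constraint, could still carry information that no Hessian detects. Our main result covers these losses too.

**Theorem 3 (No asymptotic gain from unbiased physics).** *Suppose the modes are pinching and the support of $\eta$ has nonempty interior in $\mathbb R^p$. Observe i.i.d. labels $y_i=u_{\mu_i}+\xi_i$, where $\mu_i\sim\eta$ and the noise is independent of $\mu_i$, centered, and satisfies $\mathbb E\|\xi_i\|^2<\infty$. Let $\bar y_n$ be the average label, which is the data-only predictor.*

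*Let $P_n$ be physics losses with $\operatorname{bias}(P_n)\le\delta_n$ for a deterministic sequence $\delta_n=o(n^{-1/2})$. They may depend on the labels and on $\eta$. Then every measurable choice $\hat u_n\in\operatorname{prox}_{P_n}(\bar y_n)$ satisfies*

$$\liminf_{n\to\infty}\frac{\mathbb E\|\hat u_n-\bar u_\eta\|^\alpha}{\mathbb E\|\bar y_n-\bar u_\eta\|^\alpha}\ge1\qquad(\alpha=1,2).$$

For $\alpha=1$, this is the error ratio behind the source paper's graceful degradation score, measured against the regression target. Because $P_n$ may depend on the data, the theorem also covers tuning the weight and selecting among losses that obey the bias bound.

Some condition on the modes is necessary. With a single constant mode, $\mathcal K$ is a segment of multiples of $u_0$. The constraint $u\in\mathcal K$ is then unbiased and removes all noise orthogonal to $u_0$.

## 4 SPARSE AND NOISY OBSERVATIONS

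Physics remains useful when data alone cannot determine the field. We now quantify what hidden parameters cost in two such settings.

With $k$ sensors shared by all labels, population squared-error training depends on the target $v$ only through $Ov$, for a linear map $O:\operatorname{span}\mathcal K\to\mathbb R^k$. The best worst-case error over all sensors and all reconstruction rules is

$$\mathcal E_k:=\inf_{O}\ \inf_{\mathcal A:\mathbb R^k\to L^2}\ \sup_{v\in\mathcal K}\|\mathcal A(Ov)-v\|.$$

In the second setting, one observes $Y=v+\sigma\xi$ with Gaussian white noise $\xi$ on $\Omega$. The minimax risk is

$$\mathcal R_\sigma:=\inf_{\hat u}\sup_{v\in\mathcal K}\mathbb E\|\hat u(Y)-v\|^2 .$$

Both infima allow biased methods.

**Theorem 4 (Cost of hidden parameters).** *Suppose the modes are pinching. For all $k\ge1$ and $0<\sigma\le\rho^{C}$,*

$$\mathcal E_k\ge\rho^{Ck^{1/d}},\qquad \mathcal R_\sigma\ge c\,\sigma^2\left(\frac{\log(1/\sigma)}{\log(1/\rho)}\right)^{d}.$$

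*Conversely, suppose $\Omega$ is the unit ball, $a=1$, and the modes are polynomials. For all $k\ge1$ and $0<\sigma\le\rho$,*

$$\mathcal E_k\le C\rho^{ck^{1/d}},\qquad \mathcal R_\sigma\le C\sigma^2\left(\frac{\log(1/\sigma)}{\log(1/\rho)}\right)^{d}.$$

*Both upper bounds are attained by least squares under the unbiased constraint $u\in\mathcal K$. The first uses integrals against polynomials as sensors.*

The last family in Table 1 satisfies both sets of hypotheses on the unit ball with $a=1$. For that family, small error $\varepsilon$ takes $\Theta\big((\log\varepsilon/\log\rho)^d\big)$ sensors. By comparison, $p$ suitable sensors meet the source paper's identifiability condition $\ker O\cap\ker(QA)=\{0\}$ for a single true equation.

## 5 CONCLUSION

With one true equation, a physics loss can be unbiased while constraining all but $p$ directions. This guarantee does not extend to hidden parameters in pinching Darcy families, whatever loss is used. Under the sampling assumptions of Theorem 3, an asymptotic gain requires worst-case bias on the scale of the sampling error. Under weaker supervision, requiring the prediction to be an *average* of compatible fields is unbiased, and it attains the optimal rates in our example.

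## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

No experiments were run. App. C proves every formal statement and states the external results that it uses.

## REFERENCES

Anonymous. Unbiased physics losses under model uncertainty. Submission to ICLR 2027, 2026.

Markus Bachmayr and Albert Cohen. Kolmogorov widths and low-rank approximations of parametric elliptic PDEs. arXiv:1502.03117, 2015.

Jan-Hendrik Bastek, WaiChing Sun, and Dennis M. Kochmann. Physics-informed diffusion models. In *ICLR*, 2025.

Tanja Bien, Samir Darouich, Lluís Pastor-Pérez, Vinh Tong, Loay Mualem, and Mathias Niepert. Characterizing and mitigating distributional bias in physics-informed generative models. arXiv:2610.16582, 2026.

Andrea Bonito, Albert Cohen, Ronald DeVore, Guergana Petrova, and Gerrit Welper. Diffusion coefficients estimation for elliptic partial differential equations. arXiv:1609.05231, 2016.

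Daniel Cieslak and Andrzej Czyzewski. Input-schema identifiability limits in physics-informed surrogates for mechanics-governed flow. arXiv:2606.20655, 2026.

Nathan Doumèche. Minimax rates for imperfect physics-informed regression. arXiv:2610.29532, 2026.

Bastian Gebauer. Localized potentials in electrical impedance tomography. *Inverse Problems and Imaging*, 2(2), 2008.

Tomáš Gergelits, Kent-André Mardal, Bjørn Fredrik Nielsen, and Zdeněk Strakoš. Laplacian preconditioning of elliptic PDEs: Localization of the eigenvalues of the discretized operator. *SIAM J. Numer. Anal.*, 57(3), 2019.

David Gilbarg and Neil S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.

Davit Gogolashvili. When does physical information help learning? Minimax rates for regression under an approximate physical law. arXiv:2612.37278, 2026.

Michel Ledoux and Michel Talagrand. *Probability in Banach Spaces*. Springer, 1991.

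George J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 29(3), 1962.

Shlomo P. Neuman and Shlomo Orr. Prediction of steady state flow in nonuniform geologic media by conditional moments: Exact nonlocal formalism, effective conductivities, and weak approximation. *Water Resources Research*, 29(2), 1993.

Mario Ohlberger and Stephan Rave. Reduced basis methods: Success, limitations and future challenges. arXiv:1511.02021, 2015.

Maziar Raissi, Paris Perdikaris, and George E. Karniadakis. Physics-informed neural networks: A deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations. *J. Comput. Phys.*, 378:686–707, 2019.

Aad W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

## A NOTATION

Table 2: Symbols used in the proofs.

| Symbol | Meaning |
|---|---|
| $\langle\cdot,\cdot\rangle$ | Inner product of $L^2(\Omega)$ |
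| $[u,v]$, $\lVert v\rVert_a$ | Energy product $\int a\nabla u\cdot\nabla v$ on $H_0^1$ and its norm |
| $G$ | Nominal solution operator: $[Gh,v]=\langle h,v\rangle$ |
| $S_\mu$ | Operator on $H_0^1$ with $[S_\mu u,v]=\int a(\mu\cdot\phi)\nabla u\cdot\nabla v$ |
| $B_r$ | Open ball of radius $r$ about the pinch point $z$ |
| $A_j$ | Shells at scale $\epsilon$: $A_0=\Omega\cap B_\epsilon$, $A_j=\Omega\cap(B_{2^j\epsilon}\setminus B_{2^{j-1}\epsilon})$ |

## B RELATED WORK

**Residuals evaluated at means.** Bastek et al. (2025), Zhang et al. (2026) and Bien et al. (2026) study the conflict created when a generative model's residual is evaluated at a posterior mean. Zhang et al. move the constraint to individual samples, and our constraint $u\in\mathcal K$ follows the same idea. In hydrology, mean Darcy flow is known to obey nonlocal equations that depend on the law of the medium (Neuman & Orr, 1993). Cieslak & Czyzewski (2026) examine surrogates whose inputs do not determine the solution. What we add is an obstruction for every penalty when the law is unknown.

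**Minimax theory for imperfect physics.** Doumèche (2026) and Gogolashvili (2026) determine when a bound on one residual improves nonparametric rates. Their classes contain infinitely many independent perturbations by definition. Our targets are averages over a finite-parameter family, so the main task is to show that such perturbations exist. The principle that a full tangent space makes the sample mean efficient is classical (van der Vaart, 1998, Ch. 25). We obtain a version for penalized training from the monotonicity argument of Minty (1962).

**Parametric elliptic equations.** Taylor expansion gives upper bounds $\exp(-cN^{1/p})$ on Kolmogorov widths (Bachmayr & Cohen, 2015; Ohlberger & Rave, 2015), and our upper bounds use that construction. Bachmayr & Cohen also give families whose solutions span a finite-dimensional space. Theorem 2 goes in the opposite direction. We know of no earlier completeness theorem for a fixed source, finitely many coefficient modes and every nominal field.

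**Localization.** Gebauer (2008) localizes potentials by varying the boundary input, whereas we vary the coefficient. Gergelits et al. (2019) relate the spectrum of a preconditioned diffusion operator to values of its coefficient. We need, in addition, two-sided bounds on the spectral mass of one specific solution. Our filter is built from a power of the Fejér kernel, as in Jackson's approximation theorem.

## C PROOFS OF FORMAL STATEMENTS

**Setting and conventions.** The operator $S_\mu$ is linear in $\mu$, self-adjoint for $[\cdot,\cdot]$, and has norm at most $|\mu|$. Hence $u_0=G1$ and

$$u_\mu=(I+S_\mu)^{-1}u_0=\sum_{j\ge0}(-S_\mu)^ju_0. \tag{2}$$

In particular, $u_\mu$ is real analytic on $\{|\mu|<1\}$. Since the modes are Lipschitz, the product rule gives

$$L_\mu u=(1+\mu\cdot\phi)L_0u-a\nabla(\mu\cdot\phi)\cdot\nabla u .$$

Thus all $L_\mu$ with $\mu\in\mathcal U$ are positive self-adjoint operators on $L^2$ with the common domain $\mathcal H$. The same identity shows that $\mu\mapsto u_\mu$ is continuous into $\mathcal H$, so $\mathcal K\subset\mathcal H$.

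We use the following De Giorgi–Nash–Moser facts (Gilbarg & Trudinger, 2001, Ch. 8). Let $v\in H^1$ solve $\nabla\cdot(b\nabla v)=0$ weakly, where $b>0$ is measurable and $\sup b/\inf b\le\Theta$. Then $v$ is continuous. On each closed ball inside its domain, it attains its extrema on the boundary sphere. If the domain is the shell $B_s\setminus\overline B_{s/4}$, then

$$\max_{\partial B_{s/2}}|v|\le Hs^{-d/2}\|v\|_{L^2},\qquad\text{and, if }v\ge0,\qquad\max_{\partial B_{s/2}}v\le H\min_{\partial B_{s/2}}v, \tag{3}$$

where $H>1$ depends only on $d$ and $\Theta$.

### C.1 Equality of Compatibility and Nominal Training

*Proof of Theorem 1.* Write $\bar u:=\bar u_\eta$, $L'_\mu:=L_\mu-L_0$ and $e:=L_0(\bar u-u_0)$. We have $\|L'_\mu u\|\le C|\mu|\|L_0u\|$. For small $\rho$, therefore, $L_0u_\mu=\sum_j(-L'_\mu L_0^{-1})^j1$. The odd terms integrate to zero, so

$$\|e\|\le C\int|\mu|^2d\eta\le C\rho^2. \tag{4}$$

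Since $u_{-\mu}(x)=u_\mu(-x)$, both $\bar u$ and $e$ are even. The operator $L_0$ preserves parity, and $L'_\mu$ reverses it.

We first show that

$$\|S_\mu u_0\|\ge c|\mu|, \tag{5}$$

using a test-function device from Bonito et al. (2016). Put $\varphi:=\mu\cdot\phi$ with $\mu\ne0$. Testing $L_0u_0=1$ with $\varphi^2u_0$ gives

$$[S_\mu u_0,\varphi u_0]=\tfrac12\int\varphi^2\big(u_0+a|\nabla u_0|^2\big).$$

This is positive because $\varphi\not\equiv0$, $u_0\ge0$, and $u_0$ vanishes on no open set. So the linear map $\mu\mapsto S_\mu u_0$ is injective, which proves Eq. 5.

Next we eliminate the predictor. Put $t:=\sqrt{2\lambda}$ and complexify $L^2$. The spectral theorem for $L_\mu$ gives

$$\min_u\Big\{\tfrac12\|u-\bar u\|^2+\lambda\|R_\mu(u)\|^2\Big\}=\lambda\|g(\mu)\|^2,\qquad g(\mu):=(tL_\mu+i)^{-1}(e+L'_\mu\bar u),$$

with a unique minimizing $u$. Let $\Gamma:=(tL_0+i)^{-1}$ and $X_\mu:=tL'_\mu\Gamma$. Then $\|X_\mu\|\le C|\mu|$ uniformly in $t$, and $(tL_\mu+i)^{-1}=\Gamma(I+X_\mu)^{-1}$. For small $\rho$, this gives

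$$g(\mu)=\Gamma e+g_1+g_2,\qquad g_1:=\Gamma(L'_\mu\bar u-X_\mu e),\qquad\|g_2\|\le C\|\Gamma\||\mu|^2 .$$

Let $s_1>0$ be the bottom of the spectrum of $L_0$. For $s\ge s_1$ we have $|ts+i|\le(s/s_1)|ts_1+i|$, so $\|\Gamma f\|\ge s_1\|\Gamma\|\|L_0^{-1}f\|$. Since $L_0^{-1}L'_\mu u_0=S_\mu u_0$, Eqs. 4 and 5 yield $\|g_1+g_2\|\ge c\|\Gamma\||\mu|$ for small $\rho$.

The even function $g(0)=\Gamma e$ is orthogonal to the odd function $g_1$. Consequently,

$$\|g(\mu)\|^2-\|g(0)\|^2\ge\|g_1+g_2\|^2-2\|\Gamma e\|\|g_2\|\ge(c-C\rho^2)\|\Gamma\|^2|\mu|^2 .$$

For $\rho$ below a threshold independent of $\lambda$ and $\eta$, joint minimization over $(u,\mu)$ therefore selects $\mu=0$ uniquely. The two objectives thus have the same unique minimizer.

That minimizer satisfies

$$\hat u_\lambda-\bar u=-2\lambda L_0^2(I+2\lambda L_0^2)^{-1}(\bar u-u_0).$$

The spectral multiplier $2\lambda s^2/(1+2\lambda s^2)$ lies between $c\lambda/(1+\lambda)$ and $1$. Eq. 4 gives the upper bound. The lower bound follows from Eqs. 2 and 5, since

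$$\langle1,\bar u-u_0\rangle=[u_0,\bar u-u_0]=\int\sum_{j\ge1}\|S_\mu^ju_0\|_a^2\,d\eta\ge c\int|\mu|^2d\eta.\qquad\square$$

### C.2 Decay in a Pinched Medium

In Apps. C.2–C.4, the modes are pinching. Fix a compact $E\subset\Omega$, a point $z\in E$, and $\beta$ from Definition 1. Move the origin to $z$ and put $r_E:=\operatorname{dist}(E,\partial\Omega)$. Constants may now depend on $E$, but not on $z$ or $\rho$.

Let $q:=1+\beta\cdot\phi$ and $T:=I+S_\beta$. Then $[Tu,v]=\int aq\nabla u\cdot\nabla v$, so the spectrum of $T$ lies in $[0,\Lambda]$ with $\Lambda:=1+\kappa$. For $\epsilon>0$, define

$$G_\epsilon:=(T+\epsilon^2)^{-1}G,\qquad w(x):=(|x|^2+\epsilon^2)^{1/2}.$$

The function $v=G_\epsilon h$ solves $-\nabla\cdot(a(q+\epsilon^2)\nabla v)=h$. This coefficient lies between $cw^2$ and $Cw^2$.

**Lemma 1 (Weighted energy and decay).** *There is $\gamma\in(0,1/4]$ such that, for all $\epsilon>0$ and $h\in L^2$, the function $v=G_\epsilon h$ satisfies*

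$$\|v\|+\|w\nabla v\|\le C\|h\|. \tag{6}$$

*If also $h=0$ on $\Omega\cap B_R$ and $0<r\le\frac14\min\{R,r_E\}$, then*

$$\|w\nabla v\|_{L^2(B_r)}\le C\,\frac{r+\epsilon}{r}\Big(\frac rR\Big)^{d/2+\gamma}\|h\|. \tag{7}$$

*Proof.* Integration by parts gives $d\|v\|^2=-2\int v\,x\cdot\nabla v$, so $\|v\|\le\frac2d\|w\nabla v\|$. Testing the equation with $v$ gives $c\|w\nabla v\|^2\le\|h\|\|v\|$. Together these prove Eq. 6.

If $R>\operatorname{diam}\Omega$, then $h=0$. Otherwise, replacing $R$ by $\min\{R,r_E\}$ changes only the constant, so we assume $B_R\subset\Omega$.

On each shell $B_s\setminus\overline B_{s/4}$ with $s\le R$, the coefficient has contrast at most $16\kappa^2a_+/a_-$. Thus Eq. 3 applies with $H$ independent of $s$ and $\epsilon$. Continuity and the maximum principle hold throughout $B_R$ because $\epsilon>0$.

Let $\omega(s)$ be the oscillation of $v$ on $\overline B_s$. The maximum principle and Eqs. 3 and 6 give $\omega(R/2)\le CR^{-d/2}\|h\|$. For $s\le R/2$, apply the Harnack inequality in Eq. 3 to $v-\min_{\overline B_s}v$ and to $\max_{\overline B_s}v-v$. Adding the two inequalities and using the maximum principle on $\overline B_{s/2}$ gives

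$$\omega(s)+\omega(s/2)\le H\big(\omega(s)-\omega(s/2)\big).$$

Choose $\gamma\in(0,1/4]$ with $(H-1)/(H+1)\le2^{-\gamma}$. Iteration yields

$$\omega(2r)\le C(r/R)^\gamma R^{-d/2}\|h\|.$$

Finally, take a cutoff $\chi$ supported in $B_{2r}$, with $\chi=1$ on $B_r$ and $|\nabla\chi|\le2/r$. Testing with $\chi^2(v-v(0))$ gives

$$\int_{B_r}w^2|\nabla v|^2\le Cr^{-2}\int_{B_{2r}}w^2|v-v(0)|^2\le C(r+\epsilon)^2r^{d-2}\omega(2r)^2 .$$

This proves Eq. 7. $\square$

### C.3 Spectral Mass near the Pinch

Let $\nu$ be the spectral measure of $T$ at $u_0$, so that $[u_0,f(T)u_0]=\int f\,d\nu$. Define

$$\mathcal N_\epsilon(h):=\|(T+\epsilon^2)^{-3/2}Gh\|_a .$$

**Lemma 2 (Two-sided spectral bounds).** *There is $\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$, every $j\ge0$ and every $h\in L^2$ vanishing outside $A_j$,*

$$\mathcal N_\epsilon(h)\le C\epsilon^{-2}2^{-j(d/2+\gamma)}\|h\|. \tag{8}$$

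*Moreover,*

$$\mathcal N_\epsilon(1)\le C\epsilon^{d/2-2},\qquad\nu([0,\epsilon^2])\ge c\,\epsilon^{d+2}. \tag{9}$$

*Proof.* Take $\epsilon\le r_E/8$ and put $v:=G_\epsilon h$. The variational formula for an inverse, followed by pointwise maximization, gives

$$\mathcal N_\epsilon(h)^2=[v,(T+\epsilon^2)^{-1}v]=\sup_{f\in H_0^1}\int a\big(2\nabla v\cdot\nabla f-(q+\epsilon^2)|\nabla f|^2\big)\le C\int w^{-2}|\nabla v|^2 .$$

By Eq. 6, this is at most $C\epsilon^{-4}\|h\|^2$, which proves Eq. 8 for $j\le3$.

For $j\ge4$ and nonempty $A_j$, put $R:=\min\{2^{j-1}\epsilon,r_E\}$. Then $R\ge8\epsilon$, $R\ge c2^j\epsilon$, and $h=0$ on $B_R$. On $A_l$ we have $w\ge2^{l-1}\epsilon$. Use Eq. 7 on the shells with $2^l\epsilon\le R/4$. Use Eq. 6 on the remaining region, where $w\ge R/8$. This gives

$$\int w^{-2}|\nabla v|^2\le C\|h\|^2\Big(\sum_{l\ge0}(2^l\epsilon)^{-4}\Big(\frac{2^l\epsilon}R\Big)^{d+2\gamma}+R^{-4}\Big)\le C\epsilon^{-4}\Big(\frac\epsilon R\Big)^{d+2\gamma}\|h\|^2,$$

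because $d+2\gamma<4$. Eq. 8 follows. Summing it over the indicators of the $A_j$, whose norms are at most $C(2^j\epsilon)^{d/2}$, proves the first bound in Eq. 9.

For the lower bound, we compare $v_\epsilon:=G_\epsilon1$ at two scales. Test its equation with a nonnegative cutoff supported in $B_\epsilon$, equal to one on $B_{\epsilon/2}$, and with gradient at most $C/\epsilon$. This gives $c\epsilon^d\le C\epsilon^2\epsilon^{d/2-1}\|\nabla v_\epsilon\|_{L^2(B_\epsilon)}$, so

$$\|\nabla v_\epsilon\|_{L^2(B_\epsilon)}\ge c_1\epsilon^{d/2-1}. \tag{10}$$

Now let $M\ge16$ and $R:=\sqrt M\epsilon$. Apply Lemma 1 with $M\epsilon$ in place of $\epsilon$, so that the weight is at least $M\epsilon$. Split the source $1$ into its restrictions to $B_R$ and to the shells $B_{2^{l+1}R}\setminus B_{2^lR}$ for $l\ge0$. Use Eq. 6 for the first piece and Eq. 7 with $r=\epsilon$ for the others:

$$\|\nabla v_{M\epsilon}\|_{L^2(B_\epsilon)}\le C\epsilon^{d/2-1}\Big(M^{d/4-1}+M^{-\gamma/2}\sum_{l\ge0}2^{-l\gamma}\Big).$$

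Fix $M$ so large that this is at most half the bound in Eq. 10. Then

$$c\epsilon^{d-2}\le\|v_\epsilon-v_{M\epsilon}\|_a^2=\int\Big(\frac1{s+\epsilon^2}-\frac1{s+M^2\epsilon^2}\Big)^2d\nu(s)\le M^4\epsilon^4\int\frac{d\nu(s)}{(s+\epsilon^2)^4}.$$

Split the last integral at $s=t^2\epsilon^2$, where $t\ge1$, to obtain

$$c\epsilon^{d-6}\le\epsilon^{-8}\nu([0,t^2\epsilon^2])+(t\epsilon)^{-2}\mathcal N_\epsilon(1)^2\le\epsilon^{-8}\nu([0,t^2\epsilon^2])+Ct^{-2}\epsilon^{d-6}.$$

Fix $t$ large enough to absorb the last term. Replacing $\epsilon$ by $\epsilon/t$ proves the second bound in Eq. 9. $\square$

### C.4 Localized Combinations of Admissible Solutions

**Proposition 1 (An approximate identity inside $\mathcal D$).** *There is $m_0$, independent of $z\in E$ and $\rho$, with the following property. Let $m\ge m_0$ be an integer, $\epsilon:=1/m$ and $\ell:=3m-1$. There are $\mu_1,\dots,\mu_\ell\in\mathcal U$ and a function*

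$$W=\sum_{l=1}^{\ell}b_l(u_{\mu_l}-u_0),\qquad\sum_l|b_l|\le\rho^{-Cm},$$

*such that*

$$\int_\Omega W=1,\qquad\|W\|_{L^2(A_j)}\le C2^{-j\gamma}(2^j\epsilon)^{-d/2}\quad(j\ge0). \tag{11}$$

*Proof.* Take $m_0\ge\max\{2,1/\epsilon_0\}$. We construct a rational filter that selects the bottom of the spectrum of $T$ and whose poles correspond to admissible parameters.

Let $F$ be the polynomial of degree $m-1$ determined by

$$F(\sin^2\theta)=\Big(\frac{\sin m\theta}{m\sin\theta}\Big)^2 .$$

On $[0,1]$ we have $0\le F(y)\le\min\{1,\epsilon^2/y\}$. If $y=\sin^2\theta\le\epsilon^2$ with $0\le\theta\le\pi/2$, then $m\theta\le\pi/2$, so $F(y)\ge4/\pi^2$. For $1\le l\le\ell$, set

$$\tau_l:=\frac\rho\kappa\cdot\frac{\ell+l}{2\ell}\le\frac12,\qquad\mu_l:=\tau_l\beta\in\mathcal U,$$

and define

$$D(s):=\prod_{l=1}^\ell(1-\tau_l+\tau_ls),\qquad\psi(s):=\frac{D(0)(1-s)^2F(s/\Lambda)^3}{D(s)}.$$

For $s\ge0$ we have $1\le D(s)/D(0)\le(1+s)^\ell$. Also $\ell\epsilon^2\le3/2$. Therefore

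$$0\le\psi(s)\le\frac{C\epsilon^6}{(s+\epsilon^2)^3}\ \text{ on }[0,\Lambda],\qquad\psi\ge c\ \text{ on }[0,\epsilon^2]. \tag{12}$$

By Eq. 9, $Z:=\int\psi\,d\nu\ge c\epsilon^{d+2}$. Put $W:=Z^{-1}\psi(T)u_0$. Then $\int W=[u_0,W]=1$. For $h$ vanishing outside $A_j$, Eq. 12 and Lemma 2 give

$$|\langle h,W\rangle|=\frac{|[Gh,\psi(T)u_0]|}Z\le\frac{C\epsilon^6\mathcal N_\epsilon(h)\mathcal N_\epsilon(1)}Z\le C\epsilon^{-d/2}2^{-j(d/2+\gamma)}\|h\|.$$

Duality proves Eq. 11.

It remains to express $W$ through solutions. The numerator of $\psi$ has degree $\ell$, and $D$ has the distinct roots $s_l=1-1/\tau_l$. Hence

$$\psi(s)=e_0+\sum_{l=1}^\ell\frac{e_l}{1-\tau_l+\tau_ls},\qquad e_l=\frac{D(0)(1-s_l)^2F(s_l/\Lambda)^3}{\prod_{i\ne l}(1-\tau_i/\tau_l)}\quad(l\ge1).$$

The identity $\psi(1)=0$ says that $e_0=-\sum_{l\ge1}e_l$. Eq. 2 gives $(1-\tau_l+\tau_lT)^{-1}u_0=u_{\mu_l}$. So $W$ has the stated form with $b_l=e_l/Z$.

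A polynomial of degree $m-1$ bounded by one on $[0,1]$ is bounded by $(2|2y-1|)^{m-1}$ at $y<0$, by comparison with the Chebyshev polynomial. Since $|s_l|\le2\kappa/\rho$, the numerator of $e_l$ is at most $(C/\rho)^\ell$ in absolute value. The denominator satisfies

$$\prod_{i\ne l}\frac{|l-i|}{\ell+l}\ge\frac{(l-1)!(\ell-l)!}{(2\ell)^{\ell-1}}\ge\frac{(\ell-1)!}{(4\ell)^{\ell-1}}\ge12^{-\ell}.$$

Thus $\sum_l|b_l|\le C\ell m^{d+2}(C/\rho)^\ell$. This is at most $\rho^{-Cm}$ after enlarging $C$, because $\rho\le1/2$. $\square$

### C.5 Completeness

*Proof of Theorem 2.* Let $g\in L^2$ be orthogonal to $\mathcal D$. By the Lebesgue differentiation theorem, for almost every $z\in\Omega$ the function

$$\theta(R):=R^{-d/2}\|g-g(z)\|_{L^2(\Omega\cap B_R)}$$

is bounded and tends to zero as $R\to0$. Apply Proposition 1 with $E=\{z\}$. Since $\int W=1$ and $\langle g,W\rangle=0$,

$$|g(z)|=|\langle g-g(z),W\rangle|\le C\sum_{j\ge0}2^{-j\gamma}\theta(2^j/m).$$

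The right side tends to zero as $m\to\infty$ by dominated convergence. Hence $g=0$, proving part 1.

For part 2, fix a closed cube $E\subset\Omega$. Eq. 11 gives $\|W\|_{L^1(A_j)}\le C2^{-j\gamma}$. We can therefore fix $J$ so that every such $W$ has $L^1$ norm at most $1/4$ outside the ball of radius $2^J/m$ about its center. Its $L^1$ norm inside that ball is then at least $3/4$.

Choose $m_0\le m\le CN^{1/d}$ and $N$ centers in $E$ for which these balls are disjoint. Let $W_1,\dots,W_N$ be the corresponding functions. Integrating $v=\sum_it_iW_i$ over the balls gives

$$|\Omega|^{1/2}\|v\|\ge\|v\|_{L^1}\ge\sum_i|t_i|\Big(\frac34-\frac14\Big).$$

So the $W_i$ span an $N$-dimensional space. Every $v$ in that space has a representation

$$v=\sum_{l=1}^{N\ell}b'_l(u_{\mu_l}-u_0),\qquad\sum_l|b'_l|\le C\rho^{-Cm}\|v\|,$$

with nodes $\mu_l\in\mathcal U$ that do not depend on $v$.

Let $\eta_0:=\frac12\delta_0+\frac1{2N\ell}\sum_l\delta_{\mu_l}$. If $\sum_l|b'_l|\le1/(2N\ell)$, then $\eta_0+\sum_lb'_l(\delta_{\mu_l}-\delta_0)$ is a probability law with target $\bar u_{\eta_0}+v$. Since $m\le CN^{1/d}$ and $\rho\le1/2$, this condition holds whenever $\|v\|\le\rho^{CN^{1/d}}$ for a sufficiently large $C$. $\square$

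### C.6 Curvature Collapse and Absence of Asymptotic Gain

*Proof of Corollary 1.* If $v'\in\operatorname{prox}_P(v')$ and $P$ is differentiable at $v'$, then $DP(v')=0$. Thus $DP(v+t(u_\mu-v))=0$ for small $t\ge0$. Differentiating at $t=0$ gives $D^2P(v)[u_\mu-v,\cdot]=0$ for every $\mu\in\mathcal U$. Subtracting the case $\mu=0$ proves part 1.

An unbiased loss is finite on $\mathcal K$ and satisfies $|P(v)-P(v')|\le\frac12\|v-v'\|^2$ there. Subdividing segments shows that it is constant on $\mathcal K$. A compatibility loss vanishes at $u_0$, so unbiasedness would make every element of $\mathcal K$ a solution in the declared family. That solution set is a Lipschitz image of a finite-dimensional compact set, and so has finite Hausdorff dimension. This contradicts part 2 of Theorem 2. $\square$

*Proof of Theorem 3.* Write $\bar u:=\bar u_\eta$. We first show that the convex cone

$$\mathcal T:=\bigcup_{t>0}t(\mathcal K-\bar u)$$

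is dense in $L^2$. Otherwise, separation gives $g\ne0$ with $\langle g,u_\mu-\bar u\rangle\le0$ on $\mathcal U$. This continuous function of $\mu$ has $\eta$-mean zero, so it vanishes on the support of $\eta$. That support has interior, so analyticity makes the function vanish on all of $\mathcal U$. Then $g\perp\mathcal D$, contradicting Theorem 2.

Next, let $u\in\operatorname{prox}_P(y)$ and $u'\in\operatorname{prox}_P(y')$ for an arbitrary loss $P$. Adding the two minimality inequalities gives

$$\langle u-u',y-y'\rangle\ge0. \tag{13}$$

Put $\zeta_n:=\sqrt n(\bar y_n-\bar u)$ and $z_n:=\sqrt n(\hat u_n-\bar u)$, and fix $h\in\mathcal T$. For all large $n$, the point $y':=\bar u+h/\sqrt n$ belongs to $\mathcal K$. The bias bound supplies $u'\in\operatorname{prox}_{P_n}(y')$ with

$$\sqrt n\|u'-y'\|\le\varepsilon_n:=\sqrt n\,\delta_n+1/n\to0 .$$

Apply Eq. 13 to $(\hat u_n,\bar y_n)$ and $(u',y')$. The Cauchy–Schwarz inequality gives, for every realization of the data,

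$$\|z_n\|+\varepsilon_n\ge\Phi_h(\zeta_n),\qquad\Phi_h(\zeta):=\frac{\max\{\langle h,\zeta-h\rangle,0\}}{\|\zeta-h\|}, \tag{14}$$

where $\Phi_h(h):=0$. Each $\Phi_h$ is nonnegative, bounded and lower semicontinuous.

Choose a sequence $h_1,h_2,\ldots\in\mathcal T$ that is dense in $L^2$. For $\zeta\ne0$ and $0<t<1$, we have $\Phi_h(\zeta)\to t\|\zeta\|$ as $h\to t\zeta$. Hence $\sup_j\Phi_{h_j}(\zeta)\ge\|\zeta\|$.

The central limit theorem holds for i.i.d. square-integrable variables in a separable Hilbert space (Ledoux & Talagrand, 1991, Ch. 10). So $\zeta_n$ converges in law to a centered Gaussian $\zeta$ with the same covariance. Eq. 14 and the portmanteau theorem give, for every $J$,

$$\liminf_n\big(\mathbb E\|z_n\|^\alpha\big)^{1/\alpha}\ge\Big(\mathbb E\max_{j\le J}\Phi_{h_j}(\zeta)^\alpha\Big)^{1/\alpha}.$$

Monotone convergence yields $\liminf_n\mathbb E\|z_n\|^\alpha\ge\mathbb E\|\zeta\|^\alpha$.

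Finally, $\mathbb E\|\zeta_n\|^2=\mathbb E\|\zeta\|^2$, and uniform integrability gives $\mathbb E\|\zeta_n\|\to\mathbb E\|\zeta\|$. Both limits are positive, since analyticity and Theorem 2 prevent $u_\mu$ from being constant on the support of $\eta$. $\square$

### C.7 Sparse and Noisy Observations

*Proof of Theorem 4.* Put $\vartheta:=\log(1/\sigma)/\log(1/\rho)$.

**Lower bounds.** Apply Theorem 2 with $N=k+1$. Every $O$ annihilates some direction in the resulting ball. The two endpoints of the corresponding diameter produce the same observations, so any reconstruction errs by at least the radius at one of them. This proves the bound on $\mathcal E_k$.

Since $\sqrt N\le\rho^{-CN^{1/d}}$, Theorem 2 also places an $N$-dimensional cube of half-side $\rho^{C_1N^{1/d}}$ inside $\mathcal K$. If $\vartheta\ge C_1$, take $N:=\lfloor(\vartheta/C_1)^d\rfloor\ge c\vartheta^d$. The half-side is then at least $\sigma$.

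Give the $N$ orthonormal coordinates, measured from the center, independent uniform values $\pm\sigma$. Each is observed with independent Gaussian noise of variance $\sigma^2$, and the remaining observations are uninformative. By scaling, each coordinate has Bayes risk $c\sigma^2$. Hence $\mathcal R_\sigma\ge cN\sigma^2$.

**Polynomial approximation spaces.** Now let $\Omega$ be the unit ball and $a=1$, and let the modes have degree at most $t\ge1$. Write $\mathcal P_j$ for the polynomials of degree at most $j$. The map $f\mapsto-\Delta((1-|x|^2)f)$ sends $\mathcal P_j$ to itself. It is injective by the maximum principle, and therefore bijective. It follows that $S_\mu$ maps $(1-|x|^2)\mathcal P_j$ into $(1-|x|^2)\mathcal P_{j+t}$.

Since $u_0=(1-|x|^2)/(2d)$, the terms of order at most $r$ in Eq. 2 belong to

$$V_r:=(1-|x|^2)\mathcal P_{tr},\qquad\dim V_r\le C_2(r+1)^d,\qquad\dim V_0=1 .$$

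Let $\Pi$ be the $L^2$ projector onto $V_r$. On $\mathcal U$ we have $\|S_\mu^j-S_{\mu'}^j\|\le j\rho^{j-1}|\mu-\mu'|$. Summing the tail of Eq. 2 therefore gives

$$\|(I-\Pi)u_\mu\|\le C\rho^{r+1},\qquad\|(I-\Pi)(u_\mu-u_{\mu'})\|\le C(r+1)\rho^r|\mu-\mu'|. \tag{15}$$

**Sparse observations.** Take $r+1:=\max\{1,\lfloor(k/C_2)^{1/d}\rfloor\}\ge ck^{1/d}$, and observe $\Pi v$. This uses at most $k$ sensors. Least squares over $\mathcal K$ returns $\hat u\in\mathcal K$ with $\Pi\hat u=\Pi v$. The first bound in Eq. 15 passes to averages, so $\|\hat u-v\|\le C\rho^{r+1}$.

**White noise.** The Gaussian process $\mu\mapsto\xi(u_\mu)$ has a continuous version because $\mu\mapsto u_\mu$ is Lipschitz. Least squares over $\mathcal K$ maximizes $2\int Y(u_\mu)\,d\eta'-\|\bar u_{\eta'}\|^2$ over laws $\eta'$. A maximizer $\hat\eta$ exists by weak compactness. Let $\eta$ be a law with $\bar u_\eta=v$, and put

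$$h:=\bar u_{\hat\eta}-v,\qquad\Xi:=\sup_{\mu\in\mathcal U}|\xi((I-\Pi)u_\mu)|.$$

Comparing the criterion at $\hat\eta$ and $\eta$ gives $\|h\|^2\le2\sigma\|\Pi\xi\|\|h\|+4\sigma\Xi$. Thus

$$\mathbb E\|h\|^2\le4\sigma^2\dim V_r+8\sigma\,\mathbb E\Xi .$$

The Sudakov–Fernique inequality states that a centered Gaussian process with smaller mean-square increments has a smaller expected supremum (Ledoux & Talagrand, 1991, Ch. 3). By Eq. 15, we can compare $\pm\xi((I-\Pi)u_\mu)$ with $C(r+1)\rho^r\mu\cdot g$, where $g$ is standard Gaussian in $\mathbb R^p$. These processes vanish at $\mu=0$, so

$$\mathbb E\Xi\le C(r+1)\rho^{r+1}\le C\rho^{(r+1)/2}.$$

For $\sigma\le\rho$, choose $r+1:=\lceil2\vartheta\rceil\le3\vartheta$. Then $\mathbb E\Xi\le C\sigma$ and $\mathbb E\|h\|^2\le C\sigma^2\vartheta^d$. $\square$

## D LIMITATIONS

Our results concern global minimizers of continuum objectives at a fixed input, and do not model how a network shares information across inputs. Theorem 3 is asymptotic, so substantial finite-sample gains remain possible, especially for small $\rho$. The sensor bound applies to methods that use the mean readings, as squared-error training does. It does not cover methods that fit a separate parameter to each label. We prove matching upper bounds only for the ball example.

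The source paper does not list its eight modes or report how far its inputs determine the corrections. We therefore make no claim about its measured errors.
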